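# A CAPACITY CRITERION FOR THE RATE OF CONVERGENCE OF SPATIAL REGRESSION WITH PARTIAL DIFFERENTIAL EQUATION REGULARIZATION ON IRREGULAR DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how the shape of the domain limits the accuracy of spatial regression with partial differential equation (PDE) regularization when the boundary values must be estimated. The domain is any bounded connected open set in dimension $d=2$ or $3$. The operator is uniformly elliptic and in divergence form, with bounded measurable coefficients and nonnegative reaction. The boundary values have Sobolev smoothness $s>d/2$, the errors are Gaussian, and the data locations have a density bounded above and below. We identify the minimax mean square error, within a factor of order $\log n$, by counting balls weighted by the capacity of the complement of the domain. A penalized least squares estimator attains the upper bound. When the PDE holds exactly, the same count gives a necessary and sufficient condition for each polynomial rate, with no logarithmic loss and no dependence on the operator. The rate is $n^{-2s/(2s+D)}$, with $D=d-1$ for Lipschitz domains and $D=\log4/\log3$ for the Koch snowflake. For $s=2$, every $D\in(1,2)$ also occurs for planar domains whose boundary has finite length.

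**Key words and phrases:** Boundary conditions, capacity, minimax rates, smoothing, spatial statistics.

## 1. Introduction

Spatial regression with partial differential equation regularization (SR-PDE) estimates a field from noisy point values by penalizing its misfit to a physical model. It was designed for domains with peninsulas, inlets and holes, where classical smoothers perform poorly (Ramsay (2002); Sangalli, Ramsay and Ramsay (2013); Azzimonti et al. (2015)). Arnone et al. (2022) began its large-sample theory, for planar domains with a $C^2$ boundary on which the field is known exactly. For $H^2$ fields, they obtain a mean square error (MSE) of order $n^{-2/3}$, up to an arbitrarily small loss in the exponent. The order becomes $n^{-1}$ if the PDE holds exactly.

In that theory, the shape of the domain affects only the constants. A coastline, however, is not smooth, and the field along it is seldom known. Soap film smoothing (Wood, Bravington and Hedley (2008)) therefore estimates the boundary values together with the field. This raises a basic question for smoothing over complex domains: which feature of the domain determines the attainable accuracy?

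The closest result is that of Doumèche (2026), who builds on Doumèche et al. (2024). For elliptic equations with constant coefficients on Lipschitz domains, exact solutions in $H^s$ can be estimated at the rate $n^{-2s/(2s+d-1)}$. A matching lower bound is proved when the domain has a flat face. That work also covers inexact, higher-order and hyperbolic equations. Gogolashvili (2026) obtains minimax rates when the operator and a reproducing kernel share an eigenbasis. Binev et al. (2023) treat unknown boundary values by optimal recovery. We know of no result that characterizes the risk on a general domain.

We give such a characterization for second-order elliptic equations in two and three dimensions, with boundary values of smoothness $s>d/2$. To a ball of radius $t$ we assign the weight $t^s\min\{\beta,\sqrt\omega\}$. Here $\beta$ is the relative capacity of the complement of the domain in the ball, and $\omega$ is the relative volume of the domain. Let $N(\delta)$ be the largest number of well-separated balls of weight at least $\delta$. Suppose that the PDE misfit is at most $\rho$, that the unknown boundary values have norm at most $M$, and that the errors are Gaussian with variance $\sigma^2$. Under the assumptions of Section 2, and for $\sigma/\sqrt n\le\rho+M\lesssim\sigma$, the minimax MSE is

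$$\frac{\sigma^2}{n}+\rho^{2d/(4+d)}\Big(\frac{\sigma^2}{n}\Big)^{4/(4+d)}+\inf_{\delta>0}\Big\{M^2\delta^2+\frac{\sigma^2}{n}N(\delta)\Big\},$$

within a factor $C\log n$. The constants do not depend on the regularity of the boundary or of the coefficients. For polynomial rates the logarithm disappears: when $\rho=0$, the risk is of order $n^{-2s/(2s+D)}$ if and only if $N(\delta)\asymp\delta^{-D/s}$. This is a statistical analog of the criterion of Wiener (1924) for boundary continuity, which is also independent of the operator (Littman, Stampacchia and Weinberger (1963)).

Several classical ideas enter the proofs. Partitions adapted to a set function go back to Birman and Solomyak (1967). Capacity was used to count Dirichlet eigenvalues by Rozenblum (1972), and the box dimension of the boundary appears in the spectral estimates of Lapidus (1991). Approximating solutions through cell averages and the Caccioppoli inequality is due to Bebendorf and Hackbusch (2003). Our test functions are of the type used by Gariepy and Ziemer (1977). The new ingredient is a two-sided estimate, valid on every domain, for the singular values of the map from boundary values to solutions.

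Section 2 defines the estimator and the function $N$. Section 3 proves the singular value estimates, and Section 4 derives the main results, Theorems 3 and 4. Section 5 considers discretization. Section 6 computes the rates for Lipschitz, fractal and perforated domains, and Section 7 discusses what remains open.

## 2. SR-PDE with Unknown Boundary Values: The Infinite-Dimensional Estimation Problem

Fix $d\in\{2,3\}$, $s>d/2$ and $\kappa\ge1$. Unless otherwise stated, $C$ denotes a positive constant that depends only on $d$, $s$ and $\kappa$. We write $aB$ for the ball concentric with $B$ and $a$ times as large, and we extend functions in $H^1_0$ by zero. The data are

$$z_i=f_0(\mathbf p_i)+\varepsilon_i,\qquad \mathbf p_i\in\Omega\subset\mathbb R^d,\quad i=1,\dots,n .$$

The physical model is $Lf=u$, where $u\in L^2(\Omega)$ is known and $Lf=-\operatorname{div}(\mathbf K\nabla f)+\mathbf b\cdot\nabla f+cf$. Equations are understood weakly, through the form

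$$a(f,v)=\int\big\{\mathbf K\nabla f\cdot\nabla v+(\mathbf b\cdot\nabla f)v+cfv\big\}.$$

**Assumption 1.** *The set $\Omega$ is open and connected, lies in $B(0,1)$, and contains a ball of radius $1/\kappa$. The coefficients are measurable, $\mathbf K$ is symmetric, $\kappa^{-1}I\le\mathbf K\le\kappa I$, $|\mathbf b|\le\kappa$, and $0\le c\le\kappa$.*

Outside $\Omega$ we set $\mathbf K=I$, $\mathbf b=\mathbf 0$ and $c=0$.

**Assumption 2.** *The locations are independent, with a common density between $1/\kappa$ and $\kappa$ on $\Omega$. The errors are independent of each other and of the locations, with mean zero and variance $\sigma^2>0$.*

The unknown boundary values are those of a function $\gamma$ in a space $W$.

**Assumption 3.** *The space $W$ is a separable Hilbert space, continuously embedded in $H^1(\Omega)$, with the following properties.*

1. *For all $\gamma\in W$, $\sup_\Omega|\gamma|\le\kappa\|\gamma\|_W$.*
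2. *For each ball $B$ of radius $t\le1$, there is a closed subspace $W_B$ of codimension at most $\kappa$ on which $\sup_{\Omega\cap B}|\gamma|\le\kappa t^{s-d/2}\|\gamma\|_W$.*
3. *Each $\phi\in C_c^\infty(\mathbb R^d)$ restricts to an element of $W$, with $\|\phi\|_W\le\kappa\|\phi\|_{H^s(\mathbb R^d)}$.*

On every domain, we may take for $W$ the restrictions of $H^s(\mathbb R^d)$, with the quotient norm. For property 2, require the extension of least norm to be orthogonal on $B$ to the polynomials of degree less than $s$. Then apply the Sobolev embedding and the Bramble–Hilbert lemma.

If $\Omega$ is a finite union of Lipschitz domains and $s$ is an integer, we may instead take $W=H^s(\Omega)$, arguing on each piece. This choice leaves the two sides of a slit or narrow gap unrelated.

Given a nominal boundary datum $\gamma_0\in H^1(\Omega)\cap L^\infty(\Omega)$ and $\rho,M\ge0$, define

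$$\mathcal F(\rho,M)=\big\{f\in H^1(\Omega):\ \|Lf-u\|_{L^2}\le\rho,\ \ f-\gamma_0-\gamma\in H^1_0(\Omega)\text{ for some }\|\gamma\|_W\le M\big\}.$$

The estimator $\hat f$ minimizes

$$\frac1n\sum_{i=1}^n\big(f(\mathbf p_i)-z_i\big)^2+\lambda\int_\Omega(Lf-u)^2+\mu\|\gamma\|_W^2 \tag{2.1}$$

over the pairs $(f,\gamma)$ with $Lf\in L^2(\Omega)$ and $f-\gamma_0-\gamma\in H^1_0(\Omega)$. An infinite smoothing parameter is read as a constraint. Thus $\mu=\infty$ gives the estimator of Arnone et al. (2022), under their regularity assumptions. A finite $\mu$ estimates the boundary values, in the spirit of soap film smoothing.

### 2.1. Well-posedness and linearity of the estimator

We use the following facts from Gilbarg and Trudinger (2001, Thms. 8.1, 8.3, 8.16, 8.22 and 8.25), taking their exponent $q$ equal to $4>d$. None requires a regular boundary.

For $g\in L^2(\Omega)$ and bounded $\gamma\in H^1(\Omega)$, the problem $Lf=g$, $f-\gamma\in H^1_0(\Omega)$, has a unique solution, which we write as $f=Gg+H\gamma$. It is continuous in $\Omega$, and

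$$\sup_\Omega|Gg|\le C\|g\|_{L^2},\qquad \sup_\Omega|H\gamma|\le\sup_\Omega|\gamma|. \tag{2.2}$$

Next, let $B$ have radius $t\le1$. If $v\in H^1(\Omega)$, $|Lv|\le\kappa$, and $\chi v\in H^1_0(\Omega)$ for all $\chi\in C_c^\infty(3B)$, then

$$\sup_{\Omega\cap B}|v|\le C\big(t^{-d/2}\|v\|_{L^2(\Omega\cap2B)}+t^{1/2}\big). \tag{2.3}$$

We also fix a small $r_0\le1/(2\kappa)$, depending only on $d$ and $\kappa$. By the Poincaré inequality, we can choose it so that, for every ball $B$ of radius at most $r_0$,

$$a(v,v)\ge(2\kappa)^{-1}\|\nabla v\|_{L^2}^2,\qquad |a(v,v')|\le C\|\nabla v\|_{L^2}\|\nabla v'\|_{L^2},\qquad v,v'\in H^1_0(2B). \tag{2.4}$$

Set $f_*=Gu+H\gamma_0$, and $T\theta=\rho\,Gg+M\,H\gamma$ for $\theta=(g,\gamma)\in L^2(\Omega)\oplus W$. Each $f_0\in\mathcal F(\rho,M)$ equals $f_*+T\theta_0$ for some $\theta_0$ with $\|\theta_0\|^2\le2$. If $\lambda=\nu/\rho^2$ and $\mu=\nu/M^2$, with $\nu>0$, then

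$$\hat f=f_*+T\hat\theta,\qquad \hat\theta=\operatorname*{argmin}_\theta\ \frac1n\sum_{i=1}^n\big(f_*(\mathbf p_i)+T\theta(\mathbf p_i)-z_i\big)^2+\nu\|\theta\|^2. \tag{2.5}$$

By (2.2), this is a ridge regression with bounded evaluation functionals. Hence $\hat f$ exists, is unique, and is affine in the observations.

### 2.2. A measure of the complexity of the domain

Let $E=\mathbb R^d\setminus\Omega$ and $B=B(x,t)$, with $x\in\mathbb R^d$ and $0<t\le1$. A Lipschitz function $\varphi$ with values in $[0,1]$ is *admissible* for a compact set $F\subset\bar B$ if it has compact support in $2B$ and equals one near $F$. The capacity $\operatorname{cap}(F,2B)$ is the infimum of $\int|\nabla\varphi|^2$ over such functions. Define

$$\beta(x,t)=\frac{\operatorname{cap}(E\cap\bar B,2B)}{\operatorname{cap}(\bar B,2B)},\qquad \omega(x,t)=\frac{|\Omega\cap B|}{|B|},\qquad w(x,t)=t^s\min\big\{\beta(x,t),\sqrt{\omega(x,t)}\big\}.$$

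The denominator of $\beta$ is a constant times $t^{d-2}$. We call $w(x,t)$ the *weight* of $B$.

A family of balls $B_j$ is *separated* if the balls $4B_j$ are disjoint. Let $N(\delta)$ be the largest size of a separated family of balls of weight at least $\delta$, and put

$$N^*(\delta)=\sum_{k\ge0}N(2^k\delta).$$

A ball of weight at least $\delta$ has radius at least $\delta^{1/s}$, so both functions vanish for $\delta>1$. They depend only on $\Omega$ and $s$. Finally, let $\mathcal P(t)$ be the largest number of points of $\partial\Omega$ at mutual distances at least $t$.

**Lemma 1.** *Under Assumption 1, the following hold.*

*(a) For $v\in H^1_0(\Omega)$ and $B=B(x,t)$, $\ \beta(x,t)\int_{2B}v^2\le Ct^2\int_{2B}|\nabla v|^2$.*

*(b) If $\Lambda\ge1$ and $\Lambda t\le1$, then $w(x,\Lambda t)\ge C^{-1}\Lambda^{s-d/2}w(x,t)$.*

*(c) For $t\le1/(2\kappa)$, there is a separated family of at least $t^{1-d}/C$ balls of radius $t$ and weight at least $t^s/C$.*

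*(d) For $\delta\le1$, $\ N(\delta)\le\mathcal P(\delta^{1/s})\le C\delta^{-d/s}$.*

**Proof.** Let $\chi$ be admissible for $\bar B$, with $|\nabla\chi|\le C/t$.

(a) This inequality is due to Maz'ya (2011, Chap. 14). By density, assume that $v\in C_c^\infty(\Omega)$, and let $\bar v$ be its mean on $2B$. If $\bar v\ne0$, the truncation of $\chi(1-v/\bar v)$ to $[0,1]$ is admissible for $E\cap\bar B$. The Poincaré inequality then gives $\bar v^2\beta t^{d-2}\le C\int_{2B}|\nabla v|^2$. A second application of it, to $v-\bar v$, proves the claim.

(b) Clearly, $\omega(x,t)\le\Lambda^d\omega(x,\Lambda t)$. If $\varphi$ is admissible in the definition of $\beta(x,\Lambda t)$, then $\chi\varphi$ is admissible in that of $\beta(x,t)$. By the Hölder and Sobolev inequalities,

$$\int|\nabla(\chi\varphi)|^2\le2\int|\nabla\varphi|^2+Ct^{2d/3-2}\|\varphi\|_{L^6}^2\le C\Lambda^{2-2d/3}\int|\nabla\varphi|^2 .$$

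Hence $\beta(x,t)\le C\Lambda^{d/3}\beta(x,\Lambda t)$, and (b) follows.

(c) Every $\varphi$ admissible for $E\cap\bar B$ satisfies $|E\cap B|\le\int\varphi^2\le Ct^2\int|\nabla\varphi|^2$, so $\beta\ge(1-\omega)/C$. Take at least $t^{1-d}/C$ parallel lines, at mutual distances at least $8t$, that pass within $1/(2\kappa)$ of the center of the ball in Assumption 1. Along each line, $\omega(\cdot,t)$ varies continuously from one to zero. Choose on each a center where it equals $1/2$.

(d) The closure of a ball of positive weight meets both $\Omega$ and $E$, so it contains a point of $\partial\Omega$. In a separated family with weights at least $\delta$, these points are at least $\delta^{1/s}$ apart. ∎

## 3. Degrees of Freedom of the SR-PDE Estimator

Assumptions 1 and 3 are in force throughout this section. For an operator $A$ from a Hilbert space into $L^2(\Omega)$, with singular values $s_k(A)$, define

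$$\operatorname{df}(A,\delta)=\sum_k\min\Big\{1,\frac{s_k(A)^2}{\delta^2}\Big\}=\inf_{A_0}\Big\{\operatorname{rank}A_0+\frac{\|A-A_0\|_{HS}^2}{\delta^2}\Big\}. \tag{3.1}$$

Here $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm, and the second equality is the Eckart–Young theorem. We first study $H:W\to L^2(\Omega)$, and then $G$.

### 3.1. Lower bound: boundary term

Solutions generated by distant pieces of an irregular boundary need not be nearly orthogonal. The next lemma avoids this difficulty. Constant boundary values on a ball force a response on that ball, whatever the boundary values are elsewhere.

**Lemma 2.** *Let $B=B(x,t)$, with $t\le r_0$. If $\gamma\in C_c^\infty(\mathbb R^d)$ equals a constant $\theta$ on $3B$, then*

$$\int_{\Omega\cap3B}(H\gamma)^2\ge C^{-1}\theta^2\,t^{d-2s}\,w(x,t)^2 .$$

**Proof.** Assume that $\theta=1$, and write $f=H\gamma$. Then $\chi(f-1)\in H^1_0(\Omega)$ for all $\chi\in C_c^\infty(3B)$. Let $m>0$ be any number with $\int_{\Omega\cap3B}f^2\le m^2t^d$. We must show that $\min\{\beta,\sqrt\omega\}\le Cm$. We may assume that $m\le\vartheta$, for a small constant $\vartheta$ chosen below.

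*Case 1: $|\Omega\cap2B|\le4\vartheta^2t^d$.* Since $L(1-f)=c$, inequality (2.3) gives $\sup_{\Omega\cap B}|1-f|\le C(3\vartheta+r_0^{1/2})$. We choose $\vartheta$ and $r_0$ so that this is at most $1/2$. Then $m^2t^d\ge|\Omega\cap B|/4$, and so $\sqrt\omega\le Cm$.

*Case 2: $|\Omega\cap2B|>4\vartheta^2t^d$.* Rescale so that $t=1$, which preserves the bounds on the coefficients. Take $\eta\in C_c^\infty(3B)$ with $0\le\eta\le1$ and $\eta=1$ on $2B$. Unmarked integrals are over $\Omega\cap3B$.

Let $\psi$ be the Lipschitz function that vanishes on $[1,\infty)$ and has $\psi'(y)=-(y_++m)^{-2}$ for $y<1$. It satisfies

$$0\le\psi(y)\le|\psi'(y)|^{1/2}\Big(1+\frac{|y|}m\Big),\qquad y\,\psi(y)\le1 .$$

Test $Lf=0$ with $\eta^2\psi(f)\in H^1_0(\Omega)$. For $I=\int\eta^2|\psi'(f)||\nabla f|^2$, we obtain

$$I\le C\int\eta\,\psi(f)|\nabla f|+C\le CI^{1/2}\Big\{\int\Big(1+\frac{|f|}m\Big)^2\Big\}^{1/2}+C\le CI^{1/2}+C .$$

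Thus $I\le C$, and

$$\int_{\{f<1\}}\eta|\nabla f|\le I^{1/2}\Big\{\int(f_++m)^2\Big\}^{1/2}\le Cm .$$

Now let $v=\min\{(1-f)_+,1\}$, and test with $\eta^2v\in H^1_0(\Omega)$. This gives

$$\int\eta^2|\nabla v|^2\le C\int_{\{f<1\}}\eta|\nabla f|+C\int|f|\le Cm .$$

Since $|1-v|\le|f|$, we have $\|v\|_{L^2(\Omega\cap2B)}\ge2\vartheta-m\ge\vartheta$. Lemma 1(a), applied to $\eta v$, yields $\beta\vartheta^2\le Cm$. ∎

**Theorem 1.** *For every $\delta>0$, there is a subspace of $W$ of dimension at least $N(\delta)/C$ on which $\|H\gamma\|_{L^2}\ge C^{-1}\delta\|\gamma\|_W$.*

**Proof.** We may assume that $N(\delta)\ge1$, so that $\delta\le1$. Take a separated family of $N(\delta)$ balls of weight at least $\delta$. They all meet $\Omega$, so at most a constant number $C_0$ of them have radius greater than $r_0$.

If $N(\delta)\ge2C_0$, discard these large balls. Otherwise, replace the family by one ball of radius $r_0$ from Lemma 1(c). In both cases, we obtain at least $N(\delta)/C$ separated balls $B(x_j,t_j)$, with $t_j\le r_0$ and weights at least $\delta/C$.

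Fix $\phi\in C_c^\infty(B(0,4))$ equal to one on $B(0,3)$, and consider $\gamma=\sum_j\theta_j\phi((\cdot-x_j)/t_j)$. The supports are disjoint, so $\|\gamma\|_{H^k(\mathbb R^d)}^2\le C_k\sum_j\theta_j^2t_j^{d-2k}$ for each integer $k\ge0$. By interpolation, the same bound holds with $s$ in place of $k$. Summing Lemma 2 over the balls,

$$\|H\gamma\|_{L^2}^2\ge C^{-1}\delta^2\sum_j\theta_j^2t_j^{d-2s}\ge C^{-1}\delta^2\|\gamma\|_W^2 .$$

The first inequality also shows that the bumps are linearly independent in $W$. ∎

### 3.2. Upper bound: boundary term

We split the solution on each ball into two parts. One is small because of capacity, and the other is well approximated by cell averages.

**Lemma 3.** *Let $B=B(x,t)$, with $t\le r_0$, and let $U=\Omega\cap B$. There are a function $e\ge0$ on $U$ and a linear map $\gamma\mapsto f_B$ from $W$ into $C(U)$ such that*

$$|f_B|\le e\,\sup_U|\gamma|\ \text{ on }U,\qquad\int_Ue^2\le Ct^{d-2s}w(x,t)^2 . \tag{3.2}$$

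*Moreover, $v=(H\gamma-f_B)\mathbb 1_U$ belongs to $H^1(\frac14B)$, and $\|\nabla v\|_{L^2(\frac14B)}\le Ct^{-1}\|v\|_{L^2(U)}$.*

**Proof.** We use the following fact repeatedly: if an $H^1$ function is bounded above by an $H^1_0$ function, its positive part lies in $H^1_0$.

*Construction of $e$.* Let $F=E\cap\bar B$ and $U'=2B\setminus F$, and let $\varphi$ be admissible for $F$. By (2.4), there is a unique $e\in\varphi+H^1_0(U')$ with $Le=0$ in $U'$. It does not depend on $\varphi$, because two admissible functions differ by an element of $H^1_0(U')$. Testing with $(-e)_+$ and $(e-1)_+$ shows that $0\le e\le1$. Since $a(e,e)=a(e,\varphi)$ for every admissible $\varphi$, (2.4) gives

$$\|\nabla e\|_{L^2(2B)}^2\le C\beta t^{d-2}. \tag{3.3}$$

*Size of $e$.* Let $\psi\in H^1_0(2B)$ solve the adjoint problem $a(v',\psi)=\int_{2B}ev'$, for all $v'\in H^1_0(2B)$. By (2.4), $\|\psi\|_{L^2(2B)}\le Ct^2\|e\|_{L^2(2B)}$. Theorem 8.15 of Gilbarg and Trudinger (2001), rescaled, then gives

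$$\sup|\psi|\le C\big(t^{-d/2}\|\psi\|_{L^2(2B)}+t^{2-d/2}\|e\|_{L^2(2B)}\big)\le Ct^{2-d/2}\|e\|_{L^2(2B)} .$$

The function $\psi(1-e)=\psi(1-\varphi)-\psi(e-\varphi)$ lies in $H^1_0(U')$. Therefore, with integrals over $2B$,

$$\int e^2=a(e,\psi)=a(e,e\psi)=\int\psi\Big(\mathbf K\nabla e\cdot\nabla e+\frac{c\,e^2}2\Big)+\frac12a(e^2,\psi).$$

Here $a(e^2,\psi)=\int e^3\le\int e^2$, so $\int e^2\le C\sup|\psi|\,\|\nabla e\|_{L^2(2B)}^2$. With (3.3), this yields $\|e\|_{L^2(2B)}\le C\beta t^{d/2}$. Since also $\int_Ue^2\le|U|$, the second bound in (3.2) follows.

*Construction of $f_B$.* Take $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$ and $\chi=1$ on $\frac12B$. Let $f_B\in\chi\gamma+H^1_0(U)$ solve $Lf_B=0$ in $U$. With $m=\sup_U|\gamma|$,

$$\pm f_B-me\le\pm(f_B-\chi\gamma)+m\chi(1-e),$$

and the right-hand side is in $H^1_0(U)$. We may therefore test with $(\pm f_B-me)_+$, and (2.4) shows that this function vanishes. Both $e$ and $f_B$ are continuous in $U$, so the first bound in (3.2) holds at every point.

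*The remainder.* We have $Lv=0$ in $U$. For $\zeta\in C_c^\infty(\frac12B)$, we also have $\zeta v=\zeta(H\gamma-\gamma)-\zeta(f_B-\chi\gamma)\in H^1_0(U)$. Choose $\zeta=1$ on $\frac14B$, and test with $\zeta^2v$. This gives the stated Caccioppoli inequality. ∎

The next step is to cover $\Omega$ economically by balls of small weight.

**Lemma 4.** *For every $\delta>0$, there are $J\le C(1+N^*(\delta))$ balls $B_j=B(x_j,t_j)$, with $t_j\le r_0$ and $w(x_j,t_j)<\delta$, such that the balls $\frac18B_j$ cover $\Omega$ and $\sum_j\mathbb 1_{B_j}\le C$.*

**Proof.** By Lemma 1(b), we can fix a constant $\Lambda\ge26$ such that $w(y,\Lambda t)\ge2w(y,t)$ whenever $\Lambda t\le1$. Call a ball *heavy* if its weight is at least $\delta$, and define

$$r_\delta(x)=\min\Big\{r_0,\ \inf\{|x-y|+\Lambda t:\ w(y,t)\ge\delta\}\Big\}.$$

This function is 1-Lipschitz, bounded away from zero, and nondecreasing in $\delta$. We claim that

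$$\int_{\mathbb R^d}\big(r_\delta^{-d}-r_{2\delta}^{-d}\big)\le CN(\delta). \tag{3.4}$$

Select heavy balls $B(y_l,\varrho_l)$ one at a time. At each step, consider the heavy balls that are separated from all those already selected. Choose one whose radius is at most twice the infimum of their radii. The process stops after at most $N(\delta)$ steps. For any heavy ball $B(y,t)$, the first selected ball from which it is not separated satisfies

$$\varrho_l\le2t,\qquad|y-y_l|\le12t .$$

The integrand in (3.4) vanishes where $r_\delta=r_0$. If $r_\delta(x)<r_0$, choose a heavy ball with $|x-y|+\Lambda t\le\min\{r_0,r_\delta(x)+\delta^{1/s}\}$, and take $l$ as above. Since $\delta^{1/s}\le t$,

$$|x-y|+(\Lambda-1)t\le r_\delta(x)\le|x-y|+12t+\Lambda\varrho_l .$$

It follows that $t\le2\varrho_l$ and $|x-y_l|+\varrho_l\le r_\delta(x)$. The ball $B(y,\Lambda t)$ has weight at least $2\delta$, so $r_{2\delta}(x)\le r_\delta(x)+\Lambda^2t$. Hence

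$$r_\delta(x)^{-d}-r_{2\delta}(x)^{-d}\le\frac{d\Lambda^2t}{r_\delta(x)^{d+1}}\le C\sum_l\frac{\varrho_l}{(|x-y_l|+\varrho_l)^{d+1}} .$$

Each summand has integral at most $C$, which proves (3.4). Since $r_\delta\equiv r_0$ for $\delta>1$, summing (3.4) over $\delta,2\delta,4\delta,\dots$ gives

$$\int_{B(0,2)}r_\delta^{-d}\le C(1+N^*(\delta)). \tag{3.5}$$

Put $t(x)=r_\delta(x)/(2\Lambda)$. The ball $B(x,t(x))$ is not heavy, for otherwise $r_\delta(x)\le r_\delta(x)/2$. Choose a maximal family of disjoint balls $B(x_j,t_j/40)$, with $x_j\in\Omega$ and $t_j=t(x_j)$.

The Lipschitz constant of $t(\cdot)$ is at most $1/52$. By maximality, the balls $\frac18B_j$ therefore cover $\Omega$. Intersecting balls $B_j$ have comparable radii, which bounds their overlap. Finally, each $B(x_j,t_j/40)$ contributes at least $1/C$ to the integral in (3.5). ∎

**Theorem 2.** *For every $\delta>0$, $\ \operatorname{df}(H,\delta)\le C(1+N^*(\delta))$.*

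**Proof.** Take the balls of Lemma 4, and let $e_j$, $f_j$ and $v_j$ be given by Lemma 3 for $B_j$. Let $\vartheta<1/(8\sqrt d)$ be a small constant. For each $j$, consider the cubes of a grid of side $\vartheta t_j$ that meet $\frac18B_j$. Their union $Q_j$ lies in $\frac14B_j$. Let $\Pi_j$ be the orthogonal projection of $L^2(Q_j)$ onto the functions that are constant on each cube.

Let $Z$ consist of the $\gamma\in\bigcap_jW_{B_j}$ for which $f=\mathbb 1_\Omega H\gamma$ satisfies $\Pi_jf=0$ for all $j$. This is a closed subspace of codimension at most $C\vartheta^{-d}J$.

Let $\gamma\in Z$, and extend $f_j$ by zero. On $Q_j$ we have $f=(I-\Pi_j)(f_j+v_j)$. The Poincaré inequality on the cubes and Lemma 3 give

$$\|f\|_{L^2(Q_j)}\le\|f_j\|_{L^2}+C\vartheta t_j\|\nabla v_j\|_{L^2(Q_j)}\le C\|f_j\|_{L^2}+C\vartheta\|f\|_{L^2(B_j)} .$$

Square and sum over $j$. By the bounded overlap, we can fix $\vartheta$ so that the last term is absorbed. Thus

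$$\|H\gamma\|_{L^2}^2\le C\sum_j\|f_j\|_{L^2}^2,\qquad\gamma\in Z .$$

For $\mathbf p\in\Omega\cap B_j$, the linear functional $\gamma\mapsto f_j(\mathbf p)$ has norm at most $\kappa t_j^{s-d/2}e_j(\mathbf p)$ on $Z$, by (3.2) and Assumption 3. Summing over an orthonormal basis of $Z$,

$$\big\|H|_Z\big\|_{HS}^2\le C\sum_jt_j^{2s-d}\int_{\Omega\cap B_j}e_j^2\le C\sum_jw(x_j,t_j)^2\le CJ\delta^2 .$$

To conclude, use (3.1) with $A_0$ equal to $H$ on $Z^\perp$ and to zero on $Z$. ∎

### 3.3. Upper and lower bounds: forcing term

**Lemma 5.** *For all $k\ge1$, $\ C^{-1}k^{-2/d}\le s_k(G)\le Ck^{-2/d}$. Consequently, $\operatorname{df}(G,\delta)\le C\delta^{-d/2}$.*

**Proof.** Let $f=Gg$. Testing with $f$ and using (2.2) gives $\|\nabla f\|_{L^2}^2\le C\|g\|_{L^2}\|f\|_{L^2}$.

Suppose that $f$ has mean zero on each cube of a grid of side $t\le1$. This imposes at most $Ct^{-d}$ linear conditions on $g$. Then $\|f\|_{L^2}\le Ct\|\nabla f\|_{L^2}$, and so $\|f\|_{L^2}\le Ct^2\|g\|_{L^2}$. This proves the upper bound.

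For the lower bound, let $g$ lie in the span of $k$ disjoint bumps of radius $k^{-1/d}/C$, placed in the ball of Assumption 1. Then

$$\|g\|_{L^2}^2=a(f,g)\le C\|\nabla f\|_{L^2}\|\nabla g\|_{L^2}\le Ck^{1/d}\|f\|_{L^2}^{1/2}\|g\|_{L^2}^{3/2},$$

so $\|f\|_{L^2}\ge C^{-1}k^{-2/d}\|g\|_{L^2}$. The bound on $\operatorname{df}$ follows by summation, since $d<4$. ∎

## 4. Optimality of the SR-PDE Estimator: Infinite-Dimensional Problem

From now on, $\tau=\sigma^2/n$.

### 4.1. Control of the bias and variance terms

The next lemma is a variant of known bounds for ridge regression (Caponnetto and De Vito (2007); Lin, Guo and Zhou (2017)). We prove it in a form that has no logarithmic loss and allows for discretization error.

**Lemma 6.** *Let Assumption 2 hold. In (2.5), let $f_*$ be any bounded continuous function, and let $T$ be any linear map from a separable Hilbert space into $C(\Omega)$ such that*

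$$\sup_\Omega|T\theta|\le C_1\sigma\|\theta\|,\qquad\tau\{1+\operatorname{df}(T,\sqrt\nu)\}\le C_1\nu .$$

*Then, for every $\theta_0$, and with $C$ depending also on $C_1$,*

$$\mathbb E\|\hat f-f_0\|_{L^2}^2\le C\big\{\nu(1+\|\theta_0\|^2)+\|f_0-f_*-T\theta_0\|_{L^2}^2\big\}.$$

**Proof.** Write $T\theta(\mathbf p_i)=\langle X_i,\theta\rangle$, so that $\|X_i\|\le C_1\sigma$. Define

$$\Sigma=\mathbb E(X_1\otimes X_1),\qquad S=\Sigma+\nu I,\qquad\hat S=\frac1n\sum_iX_i\otimes X_i+\nu I .$$

Let $\|\theta\|_S^2=\langle\theta,S\theta\rangle$, and define $\|\theta\|_{\hat S}$ in the same way. Since the design density is at most $\kappa$,

$$\mathbb E\|S^{-1/2}X_1\|^2=\operatorname{Tr}(\Sigma S^{-1})\le\kappa\operatorname{df}(T,\sqrt\nu)\le C\nu/\tau. \tag{4.1}$$

The operators $Y_i=n^{-1}\nu^{-1/2}S^{-1/2}(\Sigma-X_i\otimes X_i)$ are independent and centered. They satisfy $\|Y_i\|_{HS}\le C\tau/\nu\le C$ and, by (4.1), $\sum_i\mathbb E\|Y_i\|_{HS}^2\le C$. Let $\Xi=\|\sum_iY_i\|_{HS}$. Removing the $i$th term and expanding the fourth moment of the rest gives

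$$\mathbb E\{(1+\Xi)^4\mid\mathbf p_i\}\le C. \tag{4.2}$$

For every $\theta$,

$$\|\theta\|_S^2\le\|\theta\|_{\hat S}^2+\Xi\sqrt\nu\,\|\theta\|\,\|\theta\|_S\le\|\theta\|_{\hat S}^2+\Xi\|\theta\|_{\hat S}\|\theta\|_S ,$$

and hence $\|\theta\|_S\le(1+\Xi)\|\theta\|_{\hat S}$.

Put $r=f_0-f_*-T\theta_0$ and $\|r\|_n^2=n^{-1}\sum_ir(\mathbf p_i)^2$. The normal equations are

$$\hat S(\hat\theta-\theta_0)=-\nu\theta_0+\frac1n\sum_i\{r(\mathbf p_i)+\varepsilon_i\}X_i .$$

Pair them with $\hat\theta-\theta_0$, and use the comparison of the two norms. This gives

$$\|\hat\theta-\theta_0\|_S\le(1+\Xi)\big(\sqrt\nu\|\theta_0\|+\|r\|_n\big)+(1+\Xi)^2\Big\|\frac1n\sum_i\varepsilon_iS^{-1/2}X_i\Big\| .$$

By (4.2), the first term has mean square at most $C(\nu\|\theta_0\|^2+\|r\|_{L^2}^2)$. By (4.1) and (4.2), the second has mean square

$$\frac{\sigma^2}{n^2}\sum_i\mathbb E\big\{(1+\Xi)^4\|S^{-1/2}X_i\|^2\big\}\le C\nu .$$

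The result follows from $\|T\theta\|_{L^2}^2\le\kappa\|\theta\|_S^2$. ∎

### 4.2. Convergence of the MSE: upper and lower bounds

Define

$$\Phi=\tau+\rho^{2d/(4+d)}\tau^{4/(4+d)}+\inf_{\delta>0}\{M^2\delta^2+\tau N(\delta)\},$$

and let $\Phi^*$ be the same quantity with $N^*$ in place of $N$. For Gaussian errors, define the minimax risk

$$R_n(\rho,M)=\inf_{\tilde f}\sup_{f_0\in\mathcal F(\rho,M)}\mathbb E\|\tilde f-f_0\|_{L^2}^2,$$

where the infimum is over all estimators.

**Theorem 3.** *Let Assumptions 1–3 hold, with $n\ge2$ and $\sigma/\sqrt n\le\rho+M\le\kappa\sigma$. The estimator (2.1), with $\lambda=\Phi^*/\rho^2$ and $\mu=\Phi^*/M^2$, satisfies*

$$\sup_{f_0\in\mathcal F(\rho,M)}\mathbb E\|\hat f-f_0\|_{L^2}^2\le C\Phi^* .$$

*For Gaussian errors,*

$$C^{-1}\Phi\le R_n(\rho,M)\le C\Phi^*,\qquad\text{and}\qquad\Phi^*\le C\,\Phi\log n .$$

*The constants depend only on $d$, $s$ and $\kappa$.*

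**Proof.** *Upper bound.* Let $\nu=\Phi^*$, and choose $\delta$ with $M^2\delta^2+\tau N^*(\delta)\le\nu$. By (3.1), Lemma 5 and Theorem 2,

$$\operatorname{df}(T,\sqrt\nu)\le\operatorname{df}(\rho G,\sqrt\nu)+\operatorname{df}(MH,\sqrt\nu)\le C\Big\{\Big(\frac{\rho^2}\nu\Big)^{d/4}+1+N^*(\delta)\Big\}\le\frac{C\nu}\tau . \tag{4.3}$$

Moreover, $\sup|T\theta|\le C\sigma\|\theta\|$ by (2.2). Apply Lemma 6 with $f_0=f_*+T\theta_0$ and $\|\theta_0\|^2\le2$.

*Lower bound.* Suppose that $\mathcal F(\rho,M)-f_*$ contains the centered ball of radius $r$ of a $k$-dimensional subspace of $L^2(\Omega)$. Let $\phi_1,\dots,\phi_k$ be an orthonormal basis of this subspace. Consider the fields $f_*+\alpha\sum_j\pm\phi_j$, with $\alpha^2=\min\{r^2/k,\tau\}$.

Changing one sign gives a Kullback–Leibler divergence of at most $2\kappa\alpha^2/\tau\le2\kappa$. Assouad's lemma (Tsybakov (2009, Thm. 2.12)) then yields

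$$R_n\ge C^{-1}\min\{r^2,k\tau\}. \tag{4.4}$$

By Lemma 5 and Theorem 1, it follows that, for all $k\ge1$ and $\delta>0$,

$$CR_n\ge\min\{\rho^2k^{-4/d},k\tau\},\qquad CR_n\ge\min\{M^2\delta^2,\tau N(\delta)\}. \tag{4.5}$$

We bound the three terms of $\Phi$ in turn.

For the first, take $k=1$, and take a constant $\delta$ with $N(\delta)\ge1$, which exists by Lemma 1(c). Since $\rho+M\ge\sqrt\tau$, we get $CR_n\ge\tau$.

The second term is at most $\tau$ if $\rho^2\le\tau$. Otherwise, take $k=\lceil(\rho^2/\tau)^{d/(4+d)}\rceil$.

The third term vanishes if $M=0$. Otherwise, let $\delta_0=\inf\{\delta:M^2\delta^2\ge\tau N(\delta)\}$. Letting $\delta\downarrow\delta_0$ shows that this term is at most $2M^2\delta_0^2$. Letting $\delta\uparrow\delta_0$ in (4.5) gives $CR_n\ge M^2\delta_0^2$.

*Comparison of $\Phi$ and $\Phi^*$.* Given $\delta$, let $\delta'=\max\{\delta,n^{-1/2}\}$. Then $M^2\delta'^2\le M^2\delta^2+\kappa^2\tau$ and $N^*(\delta')\le(1+\log_2n)N(\delta)$. ∎

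For polynomial rates, the two bounds give an exact criterion.

**Theorem 4.** *Let Assumptions 1–3 hold, with Gaussian errors. Fix $\sigma$, $M\in(0,\kappa\sigma]$ and $D>0$. Then*

$$R_n(0,M)=O\big(n^{-2s/(2s+D)}\big)\ \text{ as }n\to\infty\quad\Longleftrightarrow\quad N(\delta)=O\big(\delta^{-D/s}\big)\ \text{ as }\delta\to0 .$$

*The equivalence also holds with $\asymp$ in place of $O$ on both sides. In either case, the estimator of Theorem 3 attains the rate.*

**Proof.** Put $p=D/s$ and $\delta_n=n^{-1/(2+p)}$. The rate in question is $\delta_n^2=\delta_n^{-p}/n$.

If $N(\delta)=O(\delta^{-p})$, summing a geometric series gives $N^*(\delta)=O(\delta^{-p})$. Hence $\Phi^*=O(\delta_n^2)$. If also $N(\delta)\gtrsim\delta^{-p}$, then $\Phi\gtrsim\delta_n^2$. By Theorem 3, this proves both implications from right to left.

Conversely, suppose that $R_n=O(\delta_n^2)$. Then $\Phi=O(\delta_n^2)$. Thus there are a constant $A$ and numbers $\delta_n'\le A\delta_n$ with $N(\delta_n')\le A\delta_n^{-p}$. By monotonicity, $N(\delta)=O(\delta^{-p})$.

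Suppose, in addition, that $R_n\gtrsim\delta_n^2$. Evaluate the infimum in $\Phi^*$ at a small multiple of $\delta_n$. This shows that $N^*(\delta)\gtrsim\delta^{-p}$. On the other hand, $N^*(\delta)\le kN(\delta)+A'(2^k\delta)^{-p}$ for every $k$, with $A'$ independent of $k$ and $\delta$. A large fixed $k$ gives $N(\delta)\gtrsim\delta^{-p}$. ∎

**Remark 1.** With known boundary values, $M=0$ and $\Phi=\Phi^*$. In the plane, the risk is then of exact order $\tau+\rho^{2/3}\tau^{2/3}$ on every domain satisfying Assumption 1. For random locations, this removes both the loss in the exponent and the regularity assumptions from the first rate in Theorem 3 of Arnone et al. (2022).

**Remark 2.** By Lemma 1(c) and (d), $R_n(0,M)$ always lies between the orders $n^{-2s/(2s+d-1)}$ and $n^{-2s/(2s+d)}$. Thus the parametric rate for an exact PDE is lost on every domain once the boundary values are unknown. By contrast, if $\rho>0$ is fixed and $s\ge2$, the rate is $n^{-4/(4+d)}$ whether or not they are known.

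## 5. Optimality of the SR-PDE Estimator: Finite-Element Problem

In computations, $T$ and $f_*$ are replaced by a linear map $T_h$ into $C(\Omega)$ and a bounded continuous function $f_{*,h}$. Let $\hat f_h$ be the resulting estimator (2.5), with $\nu=\Phi^*$. We assume that the discretization does not depend on the data.

**Theorem 5.** *In the setting of Theorem 3, suppose that $\|f_*-f_{*,h}\|_{L^2}^2\le C_1\Phi^*$ and that, whenever $\|\theta\|\le1$,*

$$\|(T-T_h)\theta\|_{L^2}^2\le C_1\Phi^*,\qquad\sup_\Omega|(T-T_h)\theta|\le C_1\min\{\sigma,\Phi^*/\sqrt\tau\}.$$

*Then $\mathbb E\|\hat f_h-f_0\|_{L^2}^2\le C\Phi^*$ for all $f_0\in\mathcal F(\rho,M)$, with $C$ depending also on $C_1$.*

**Proof.** The uniform bound implies that $\|T-T_h\|_{HS}^2\le C\nu^2/\tau$. By (3.1) and (4.3),

$$\operatorname{df}(T_h,\sqrt\nu)\le2\operatorname{df}(T,\sqrt\nu)+\frac2\nu\|T-T_h\|_{HS}^2\le\frac{C\nu}\tau .$$

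Apply Lemma 6 to $T_h$ and $f_{*,h}$. ∎

As an application, let $\Omega$ be a convex polygon or polyhedron, let $\mathbf K$ and $\mathbf b$ be Lipschitz, and let $M=0$ and $\gamma_0=0$. Fix $\rho>0$ and $\sigma$. Let $G_h$ be the Galerkin approximation of $G$ by linear elements on a quasi-uniform mesh of size $h$. With $T_h=\rho G_h$ and $f_{*,h}=G_hu$, problem (2.5) is the mixed finite-element system (4.2) of Arnone et al. (2022).

Both $L$ and its adjoint have $H^2$ regularity (Grisvard (1985, Thm. 3.2.1.2)). For small $h$, and with constants that now depend on the problem and the mesh family,

$$\|(G-G_h)g\|_{L^2}\le Ch^2\|g\|_{L^2},\qquad\sup_\Omega|(G-G_h)g|\le Ch^{2-d/2}\|g\|_{L^2}.$$

The first bound follows from the duality argument of Schatz (1974). The second follows from the first by nodal interpolation and an inverse inequality.

Theorem 5 therefore applies, for large $n$, when $h\le n^{-1/(4+d)}$. In the plane, a mesh with about $n^{1/3}$ nodes gives the optimal rate $n^{-2/3}$. This allows $\mathbf b\ne\mathbf 0$, and the nodes need not be data locations. Chen, Zhang and Zou (2022) prove related discretization bounds for quasi-uniform deterministic locations.

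## 6. Examples

In this section the errors are Gaussian, $\rho=0$, and $\sigma$ and $M\in(0,\kappa\sigma]$ are fixed. Constants may depend on the domain.

### 6.1. Lipschitz and fractal boundaries

**Corollary 1.** *Let Assumptions 1–3 hold. Suppose that $\beta(x,t)$ and $\omega(x,t)$ are bounded away from zero for $x\in\partial\Omega$ and $t\le1$, and that $\mathcal P(t)\asymp t^{-D}$. Then $R_n(0,M)\asymp n^{-2s/(2s+D)}$.*

**Proof.** Balls of radius $t$ centered at boundary points that are $8t$ apart form a separated family, and have weight at least $t^s/C$. Together with Lemma 1(d), this gives $N(\delta)\asymp\delta^{-D/s}$. Apply Theorem 4. ∎

The hypothesis on $\beta$ and $\omega$ holds if each ball $B(x,t)$, with $x\in\partial\Omega$, contains a ball of radius $t/C$ in $\Omega$ and another in $E$. This covers Lipschitz domains, with $D=d-1$, and the Koch snowflake, with $D=\log4/\log3$. For $s=2$, the rate is $n^{-4/5}$ on a disk and approximately $n^{-0.760}$ on the snowflake.

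**Remark 3.** Our class contains the fields with $\|f\|_W\le M$ and $Lf=0$, when $u=\gamma_0=0$. This smaller class is the type considered by Doumèche (2026), and our lower bound does not apply to it in general. However, the rate of Corollary 1 is also sharp for it when $L=-\Delta$ and the interior and exterior balls above exist.

To see this, let $\phi$ be smooth and equal, outside the unit ball, to a nonzero third derivative of the fundamental solution. Take boundary points at mutual distances at least $At$. Within distance $Ct$ of each, choose a ball $B(y_j,t)\subset E$.

The functions $\phi_j=\phi((\cdot-y_j)/t)$ are harmonic in $\Omega$. By analyticity and the interior balls, $\|\phi_j\|_{L^2(\Omega)}^2\ge t^d/C$. For derivatives of any order $k\ge0$,

$$\int_{\mathbb R^d}|\nabla^k\phi_i||\nabla^k\phi_j|\le C_kt^{d-2k}\big(1+|y_i-y_j|/t\big)^{-d-1}.$$

For a large fixed $A$, their Gram matrix in $L^2(\Omega)$ is therefore diagonally dominant. Thus $\|f\|_W\le Ct^{-s}\|f\|_{L^2(\Omega)}$ on their span, which has dimension of order $t^{-D}$. The claim follows from (4.4).

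### 6.2. An archipelago with a coastline of finite length

In general, the exponent $D$ is neither the Hausdorff dimension nor the box dimension of the boundary. To show this, we use small holes, scaled as in Cioranescu and Murat (1997).

Let $d=s=2$. Fix $\alpha>1$ and an integer $q>\alpha$. For $j\ge1$, put

$$\ell_j=2^{-qj},\qquad\xi_j=2^{-\alpha j},\qquad a_j=\ell_j\exp(-\xi_j^2/\ell_j^2).$$

Tile the strip $S_j=(0,1/2)\times[2^{-j-1},2^{-j})$ by squares of side $\ell_j$. Place an island, a closed disk of radius $a_j$, at the center of each square. Let $\Omega$ be $(0,1/2)^2$ with all islands removed.

The total length of the shores is of order $\sum_j2^{-j}\ell_j^{-2}a_j$, which is finite. The islands are $Ct$-dense below height $t^{1/q}$, and there are $O(t^{1/q-2})$ islands above it. Hence $\partial\Omega$ has Hausdorff dimension $1$ and box dimension $2-1/q$.

**Theorem 6.** *For this domain, under Assumptions 1–3, $R_n(0,M)\asymp n^{-4/(4+D)}$ with $D=2-1/\alpha$.*

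**Proof.** By Theorem 4, it suffices to show that $N(\delta)\asymp\delta^{-D/2}$.

*Lower bound.* Let $j$ be large, and let $B=B(x,\xi_j)\subset S_j$. Let $\varphi$ be admissible for $E\cap\bar B$. At the center $y$ of a square that meets $\frac12B$, we have

$$\beta(y,\ell_j/2)=\frac{\log2}{\log(\ell_j/a_j)}=\frac{\ell_j^2}{\xi_j^2}\log 2 .$$

Apply Lemma 1(a) to $1-\varphi$, multiplied by a cutoff supported in $B$ and equal to one on $\frac34B$. This gives

$$\int_{B(y,\ell_j)}(1-\varphi)^2\le C\xi_j^2\int_{B(y,\ell_j)}|\nabla\varphi|^2 .$$

Sum over these squares, and add the Poincaré inequality $\int\varphi^2\le C\xi_j^2\int|\nabla\varphi|^2$. We obtain $\int|\nabla\varphi|^2\ge1/C$, so $\beta(x,\xi_j)\ge1/C$. Also $\omega(x,\xi_j)\ge1/2$. Packing $S_j$ with such balls gives

$$N(\xi_j^2/C)\ge2^{-j}\xi_j^{-2}/C=\xi_j^{-D}/C .$$

By monotonicity, $N(\delta)\gtrsim\delta^{-D/2}$.

*Upper bound.* Consider a separated family of balls $B(x,t)$ of weight at least $\delta$. Their radii are at least $t_0=\delta^{1/2}$. For at most $C/t_0$ of them, $B(x,3t)$ meets the boundary of the outer square.

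Each remaining ball has its center in some $S_j$, and meets only that strip and its neighbors. By comparing areas, there are at most $C2^{-j}/t_0^2$ such balls for each $j$.

We now derive a second bound on this number. Such a ball meets at most $C(1+t/\ell_j)^2$ islands. By subadditivity of capacity, an island of radius $a$ contributes at most $C/\log(2+t/a)$ to $\beta(x,t)$. Since $t^2/\log(2+t/a)$ increases with $t$,

$$t_0^2\le t^2\beta(x,t)\le C(t+\ell_j)^4/\xi_j^2,\qquad\text{so that}\qquad\max\{t,\ell_j\}^2\ge t_0\xi_j/C .$$

By comparing areas again, at most $C2^{-j}/(t_0\xi_j)$ of these balls have $t\ge\ell_j$.

Balls with $t<\ell_j$ can occur only if $\ell_j^2\ge t_0\xi_j/C$. In that case, the three strips contain at most $C2^{-j}/(t_0\xi_j)$ islands. The closure of each ball meets a shore, and a shore of radius $a$ meets at most $C(1+a/t_0)$ of these closed balls.

Since the total shore length is finite, these bounds combine to give

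$$N(\delta)\le\frac C{t_0}+C\sum_j\frac{2^{-j}}{t_0\max\{t_0,\xi_j\}}\le Ct_0^{1/\alpha-2}=C\delta^{-D/2}.\qquad∎$$

For fixed $q$, varying $\alpha$ changes only the radii of the islands. Their centers and both dimensions of the boundary stay the same, while $D$ takes every value strictly between these two dimensions.

## 7. Discussion

The risk of SR-PDE has two components. The cost of an inexact PDE has the same order on all domains satisfying Assumption 1. The cost of unknown boundary values is governed by the function $N$, and it decides the rate when the PDE is sufficiently accurate. Neither order depends on the diffusion, transport or reaction coefficients, within their assumed bounds. The estimator (2.1) has the same form on every domain, and capacity enters only through the choice of its two smoothing parameters.

Some questions remain open. When $N$ grows irregularly, the bounds of Theorem 3 can differ by up to a factor of order $\log n$. We do not know whether a formula independent of the operator can close this gap. Our smoothing parameters depend on $\rho$, $M$, $\sigma$ and the domain, and we have not analyzed a data-driven choice.

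We have verified the hypotheses of Theorem 5 only for convex polygons and polyhedra with known boundary values. The covering in Lemma 4 suggests how to grade a mesh on an irregular domain. It would also be useful to treat Neumann conditions that are known on part of the boundary, and locations that do not fill the domain, such as the cross-shaped design of Azzimonti et al. (2015).
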